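# Online Min-max Problems with Non-convexity and a Single-Layer Maximizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2023) introduced local Nash equilibrium (NE)-regret for online nonconvex min-max problems. Under strong concavity they obtained the rate $T/w^2$ for horizon $T$ and window size $w$. Their motivating application, a generative adversarial network with a single-layer discriminator, need not be strongly concave. We ask what the optimal regret is for losses of this kind. For a discriminator with $n\ge 100\log w$ weights, with stationarity measured by the Moreau envelope, the answer is
$$\Theta\Big(T\min\big\{n^{2/5}w^{-6/5},\;w^{-1}\big\}\Big).$$
A deterministic first-order method attains this rate. The lower bound holds for randomized learners with unlimited computation. The unusual exponent comes from the dependence of the discriminator's inputs on the generator. If the time-varying inputs do not depend on it, the rate is $Tn/w^2$ for $n\le w$, up to a logarithm. For a discriminator with one weight, it is $T/w^{4/3}$ up to a logarithm. The upper bound rests on an elliptical potential lemma for features that move with the learner.

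## 1 Introduction

In an online min-max problem, a learner commits to a decision before seeing the payoff function of the current round. When payoffs are nonconvex in the minimizing variable, competing with a global solution is intractable. Huang et al. (2023) therefore proposed to average the last $w$ payoffs, maximize over the dual variable, and charge the learner the squared gradient norm of the result. For strongly concave payoffs with condition number $\kappa$ and bounded gradients, their algorithm TSODA has local NE-regret $O(\kappa^2T/w^2)$.

They motivate this model by time-varying GANs with an arbitrary generator and a **single-layer discriminator**, and remark that their approach extends to concave payoffs. A single-layer discriminator, however, is curved only in the directions of the samples that it sees, so $\kappa$ may be infinite. Adding a ridge term of size $\mu$ and applying their bound gives $O(T(\mu+\mu^{-2}w^{-2}))$, which is at best $O(T/w^{2/3})$. Two questions arise.

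First, *can the curvature supplied by the samples replace strong concavity?* In online logistic regression it can. A sample that moves the optimum also adds curvature in its own direction, so such samples are rare. This suggests a regret of about $Tn/w^2$.

Second, *does that curvature survive when the minimizing player moves?* The samples are outputs of the generator. Updating the generator changes every generated sample in the window, and can erase the curvature collected so far. The learner cannot simply stay still, because it must follow a stationary point. We determine what this conflict costs.

### 1.1 Our contributions

- We propose a Time-Smoothed Online Proximal Point method (TSOPP). Its regret is $O(T\min\{n^{2/5}w^{-6/5},w^{-1}\})$, with no dependence on a condition number or on the primal dimension (Theorems 1 and 2).
- We prove a lower bound that matches up to a constant for all $n\ge100\log w$ (Theorem 3).
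- We determine the rate up to logarithms for fixed features and for a scalar dual variable (Theorems 4 and 5). The second result shows that Theorem 3 needs some condition on $n$.
- We prove an elliptical potential lemma in which all past features are re-evaluated at the current decision (Lemma 6.1).

| Losses | Optimal regret per round |
|---|---|
| Strongly concave, $\kappa$ fixed (Huang et al., 2023) | $\Theta(w^{-2})$ |
| Single-layer, fixed features, $n\le w$ | $\tilde\Theta(nw^{-2})$ |
| Single-layer, $n=1$ | $\tilde\Theta(w^{-4/3})$ |
| Single-layer, $100\log w\le n\le\sqrt w$ | $\Theta(n^{2/5}w^{-6/5})$ |
| Single-layer or general concave, $n\ge\sqrt w$ | $\Theta(w^{-1})$ |

### 1.2 Related Work

**Online Min-max Optimization.** The closest work is Huang et al. (2023), whose protocol and windowed max function we use. Rivera et al. (2018) treat convex-concave payoffs. Vyas & Bullins (2026) obtain logarithmic static duality gaps under exp-concavity for both players, and dynamic bounds under a two-sided PL condition. Neither condition allows a general nonconvex primal. Grnarova et al. (2017) compute mixed equilibria of a fixed GAN with a single-layer discriminator, given a global minimization oracle.

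**Online Nonconvex Optimization.** Local regret is due to Hazan et al. (2017) and was extended by Hallak et al. (2021). Our bound on the learner's total descent is their telescoping argument. Jia et al. (2026) give optimal local regret bounds for bilevel problems with a strongly convex inner level. Hallak (2026) studies an unsmoothed criterion. We know of no earlier tight rate for windowed min-max regret without uniform dual curvature.

**Offline Min-max Optimization.** The Moreau envelope is the standard stationarity measure for nonconvex-concave problems (Davis & Drusvyatskiy, 2019; Lin et al., 2020). Inexact proximal point methods for it appear in Rafique et al. (2021) and Thekumparampil et al. (2019). Pan et al. (2026) and Wu et al. (2026) prove oracle lower bounds. Our lower bounds have a different source: the learner knows every past loss completely and lacks only the next one.

**Elliptical Potentials.** Log-determinant potentials for fixed features are classical (Hazan et al., 2007; Abbasi-Yadkori et al., 2011). Our potential selects a small subset of past samples, an idea related to optimal design (Kiefer & Wolfowitz, 1960) and online row sampling (Cohen et al., 2016). Lemma A.1 adapts the usual stability argument for saddle points (Zhang et al., 2021).

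### 1.3 Notations

Norms are Euclidean or operator norms, $\mathbb B^p$ is the unit ball of $\mathbb R^p$, and $[k]=\{1,\dots,k\}$. Sines and cosines of vectors are taken coordinatewise. Fix a constant $B\ge1$. A map is **regular** if it is $C^2$ and its value and first two derivatives have norm at most $B$ everywhere. The symbols $O,\Omega,\Theta,\lesssim$ hide factors depending only on $B$. A tilde also hides powers of $\log w$.

## 2 Problem Setup

Let $\mathcal Y\subset\mathbb R^n$ be compact and convex, with $\|y\|\le B$ on $\mathcal Y$. In round $t\in[T]$, the learner chooses $x_t\in\mathbb R^m$ and then observes $f_t:\mathbb R^m\times\mathcal Y\to\mathbb R$. We omit the dual prediction, since it does not enter local NE-regret. Throughout, $w\ge2$ and $T\ge2w$.

**Definition 1** (Single-layer loss). A single-layer loss has the form
$$h(x,y)=g(x)+\mathbb E_{(\phi,a)\sim\pi}\,\phi\big(\langle a(x),y\rangle\big).$$
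Here $g$ and the *features* $a:\mathbb R^m\to\mathbb R^n$ are regular. Each *link* $\phi$ is $C^2$ and satisfies $|\phi|,|\phi'|\le B$ and $1/B\le-\phi''\le B$ on the range of its argument.

**Assumption 1.** We have $f_t=f_\circ+h_t$. The function $f_\circ$ is known in advance, regular, and concave in $y$; it may be zero. Each $h_t$ is a single-layer loss whose features are $L$-Lipschitz, where $0\le L\le B$.

The default value $L=B$ is no restriction. We write $\pi_t$ for the distribution in $h_t$, and set $h_t=0$, with zero features, for $t\le0$.

**Motivating Application.** Take bounded data, a regular generator $G_x$, and the link $\phi(\zeta)=-\log(1+e^{-\zeta})$. The GAN loss with a single-layer discriminator is
$$f_t(x,y)=\tfrac12\mathbb E_{P\sim p_t}\phi(\langle P,y\rangle)+\tfrac12\mathbb E_{Q\sim q_t}\phi(-\langle G_x(Q),y\rangle).$$
If only the data distribution $p_t$ changes, the second term can serve as $f_\circ$, and $L=0$. If the generator's inputs also change, as in conditional or time-series generation, then $L>0$. The term $g$ allows an additional supervised loss. Quadratic links give least-squares GANs (Mao et al., 2017). Generalized empirical likelihood (Newey & Smith, 2004) has the same form, with $a(x)$ the vector of moment conditions.

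## 3 How to Measure the Performance?

### 3.1 Local NE-Regret without Strong Concavity

Following Huang et al. (2023), let
$$F_t=f_\circ+\frac1w\sum_{i=t-w+1}^{t}h_i,\qquad \Phi_t(x)=\max_{y\in\mathcal Y}F_t(x,y).$$
Fix $\ell=\ell(B)\ge1$ such that all such functions $F_t$ are $\ell$-smooth. Since $\Phi_t$ may have kinks, we use its Moreau envelope
$$\widehat\Phi_t(x)=\min_{x'}\big\{\Phi_t(x')+\ell\|x'-x\|^2\big\}.$$

**Definition 2** (Local NE-regret). $\mathfrak R_w(T)=\sum_{t=1}^T\|\nabla\widehat\Phi_t(x_t)\|^2$.

The function $F_t(x',y)+\ell\|x'-x\|^2$ is $\ell$-strongly convex in $x'$ and concave in $y$. It therefore has a saddle point $(x',y')$. We call $x'$ the *proximal point* of $x$. It satisfies
$$\nabla\widehat\Phi_t(x)=2\ell(x-x')=\nabla_xF_t(x',y'),\qquad y'\in\arg\max_{y\in\mathcal Y}F_t(x',y).\tag{1}$$
Strong convexity also gives $\|\nabla\widehat\Phi_t(x)\|\le2\operatorname{dist}(0,\partial\Phi_t(x))$. Hence our lower bounds apply to the original definition as well, with any choice of subgradient.

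### 3.2 Leverage of a New Loss

The part of the window known before round $t$ is $F_t^-=F_t-h_t/w$. Let $\Phi_t^-$ be its max function, and define
$$\Sigma_t(x)=\mathbb E_{\pi_t}\,a(x)a(x)^\top,\qquad H_t(x)=\sum_{i=t-w+1}^{t-1}\Sigma_i(x).$$
For $\lambda\in(0,1]$, the *leverage* of round $t$ at $x$ is
$$\tau_t(x)=\min\big\{1,\ \operatorname{tr}\big[(\lambda I+H_t(x))^{-1}\Sigma_t(x)\big]\big\}.$$
It is small when the known losses are already curved in the directions of the new loss.

## 4 TSOPP: Time-Smoothed Online Proximal Point

### 4.1 Proposed Algorithm

TSOPP takes proximal steps on the known part of the window and rejects short steps. Each accepted step then produces a descent proportional to its length, which limits how far the features can move.

---
**Algorithm 1** TSOPP

**Input:** window size $w$, tolerance $\delta>0$, initial point $x_0$.

For $t=1,\dots,T$:

1. Set $x\leftarrow x_{t-1}$.
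2. Compute $x^+$ within distance $\delta/4$ of $\arg\min_{x'}\{\Phi_t^-(x')+\ell\|x'-x\|^2\}$.
3. If $\|x^+-x\|>\delta$, set $x\leftarrow x^+$ and return to step 2.
4. Play $x_t=x$ and observe $f_t$.
---

### 4.2 Theoretical Guarantees

**Theorem 1** (Regret Bound). *Under Assumption 1, let*
$$\lambda=\min\big\{1,\ \max\{(n^2L^2/w)^{1/5},\ n/w\}\big\},\qquad\delta=\sqrt{\lambda/w}.$$
*On every loss sequence, TSOPP satisfies*
$$\mathfrak R_w(T)\lesssim T\min\Big\{\frac1w,\ \frac{(nL)^{2/5}}{w^{6/5}}+\frac{n\log(2+w/n)}{w^2}\Big\}.$$
*For $L=B$, this is $O(T\min\{n^{2/5}w^{-6/5},w^{-1}\})$.*

**Theorem 2** (Iteration Bound). *In the setting of Theorem 1, step 2 is executed $O(T/\lambda)$ times. In total, these steps need $\tilde O(T\sqrt w/\lambda^{3/2})$ window-gradient evaluations and projections onto $\mathcal Y$. For $L=B$, this is $\tilde O(Tw^{4/5})$.*

In all lower bounds, $B$ and $w$ exceed universal constants. A lower bound asserts that there are a dimension $m$, a set $\mathcal Y$, and a distribution over loss sequences on which every randomized learner has the stated expected regret. The sequence is drawn before play begins.

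**Theorem 3** (Matching Lower Bound). *If $n\ge100\log w$ and $L=B$, then*
$$\mathbb E\,\mathfrak R_w(T)=\Omega\big(T\min\{n^{2/5}w^{-6/5},\ w^{-1}\}\big).$$
*This holds with $f_\circ=0$, three features per round, and a quadratic link. If also $n\ge8w^{1/7}$, it holds with a rescaled logistic link.*

**General Concave Losses.** Suppose that $h_t$ is only regular and concave in $y$. TSOPP with $\delta=w^{-1/2}$ still has regret $O(T/w)$, as noted after Lemma A.1. Theorem 3 shows that this cannot be improved. It also shows that single-layer structure stops helping at $n\approx\sqrt w$.

## 5 Fixed Features and Scalar Maximizers

Two restrictions lead to faster rates.

**Theorem 4** (Fixed Features). *If $L=0$ and $n\le w$, TSOPP has regret $O(Tn\log(2+w/n)/w^2)$. The lower bound $\Omega(Tn/w^2)$ holds.*

**Theorem 5** (Scalar Dual Variable). *If $n=1$ and $L=B$, some deterministic learner has regret $O(T(\log w)^{2/3}/w^{4/3})$. The lower bound $\Omega(T/w^{4/3})$ holds.*

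The learner in Theorem 5 uses global minimization, and we do not claim that it is efficient.

## 6 Proof Overview

### 6.1 Key Ideas in the Proof of Theorem 1

A stability argument bounds the regret of round $t$ by $O(\delta^2+(\lambda+\tau_t)/w)$, with the leverage evaluated near $x_t$. The following lemma controls the total leverage.

**Lemma 6.1** (Elliptical potential for moving features). *Let $z_1,\dots,z_k\in\mathbb R^m$ have path length $P=\sum_{t<k}\|z_{t+1}-z_t\|$. For $\lambda\in(0,1]$,*
$$\sum_{t=1}^k\min\Big\{1,\operatorname{tr}\Big[\Big(\lambda I+\sum_{i=1}^{t-1}\Sigma_i(z_t)\Big)^{-1}\Sigma_t(z_t)\Big]\Big\}\le2\lambda k+\frac{6nLP}{\lambda}+2n\log\Big(1+\frac{2B^2}{\lambda^2}\Big).$$

TSOPP travels $O(1/(w\delta))$ per round on average. With $\lambda=w\delta^2$, the leading terms of the regret per round are $\delta^2+nL/(w^3\delta^3)$. Balancing them gives $\delta^5=nL/w^3$.

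### 6.2 Key Ideas in the Proof of Theorem 3

A feature of size $r$ with a random sign can flip the dual maximizer, which costs the learner about $r/w$. After roughly $n/r$ such rounds, the accumulated curvature prevents further flips. The adversary must then move the learner a distance $r$, to a place where those features vanish.

Changing a primal-only term does this too slowly. The adversary instead uses a second block of dual variables to steer the learner. Steering also accumulates curvature. We arrange the steering directions in orthonormal bases, so that most of this curvature is isotropic and is absorbed by a Lagrange multiplier. From time to time, a slower primal-only move clears it. The proof constrains every approximately stationary point, so the learner gains nothing by choosing among them.

## 7 Conclusions

With a single-layer maximizer, the optimal local NE-regret is $\Theta(T\min\{n^{2/5}w^{-6/5},w^{-1}\})$ once $n\ge100\log w$. Several cases remain open: the rate for $2\le n<100\log w$, the logistic lower bound for $n<8w^{1/7}$, and the logarithms in Theorems 4 and 5. We have also not shown that the gradient count in Theorem 2 is optimal.

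# Appendices

## A Proofs of the Upper Bounds in Section 4

### A.1 Technical Lemmas

**Lemma A.1** (Stability). *Let $\hat x$ be the proximal point of $x$ for $\Phi_t^-$. For every $\lambda\in(0,1]$,*
$$\|\nabla\widehat\Phi_t(x)\|^2\lesssim\|x-\hat x\|^2+\frac1{w^2}+\frac{\lambda+\tau_t(\hat x)}w.$$

*Proof.* Let $\mathcal K^-=F_t^-+\ell\|\cdot-x\|^2$ and $\mathcal K=\mathcal K^-+h_t/w$. Let $(\hat x,\hat y)$ and $(x',y')$ be their respective saddle points. Write $\Delta x=x'-\hat x$, $\Delta y=y'-\hat y$, $H=H_t(\hat x)$ and $\Sigma=\Sigma_t(\hat x)$.

Since $-\nabla^2_{yy}\mathcal K^-(\hat x,\cdot)\succeq H/(Bw)$, the saddle point conditions give
$$\mathcal K^-(x',\hat y)-\mathcal K^-(\hat x,y')\ge\frac\ell2\|\Delta x\|^2+\frac{\Delta y^\top H\Delta y}{2Bw},\qquad\mathcal K(\hat x,y')-\mathcal K(x',\hat y)\ge\frac\ell2\|\Delta x\|^2.$$
Adding them yields
$$\ell\|\Delta x\|^2+\frac{\Delta y^\top H\Delta y}{2Bw}\le\frac{h_t(\hat x,y')-h_t(x',\hat y)}w.\tag{2}$$
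The numerator on the right is at most $B\sqrt{\Delta y^\top\Sigma\Delta y}+O(\|\Delta x\|)$.

Put $V=\lambda I+H$. Since $\Sigma\preceq\operatorname{tr}(V^{-1}\Sigma)V$, Young's inequality gives
$$B\sqrt{\Delta y^\top\Sigma\Delta y}-\frac{\Delta y^\top H\Delta y}{2B}\le\frac{B^3}2\operatorname{tr}(V^{-1}\Sigma)+\frac{\lambda\|\Delta y\|^2}{2B}.$$
The left side is also at most $2B^3$, so it is $\lesssim\lambda+\tau_t(\hat x)$. Therefore $\|\Delta x\|^2\lesssim w^{-2}+(\lambda+\tau_t(\hat x))/w$. The claim follows from (1). ∎

If $h_t$ is merely regular and concave in $y$, then (2) holds with $H=0$ and gives $\|\Delta x\|^2\lesssim1/w$. This proves the $O(T/w)$ bound stated in Section 4.2.

*Proof of Lemma 6.1.* For $S\subseteq[k]$, define
$$V_S(x)=\lambda I+\sum_{i\in S}\Sigma_i(x),\qquad\psi_S(x)=\log\det\big(V_S(x)/\lambda\big)-\lambda|S|,\qquad\Psi_t=\max_{S\subseteq[t]}\psi_S.$$

*Maximizing sets are small.* Let $S$ attain $\Psi_t(x)$, and put $M_i=V_S^{-1/2}\Sigma_iV_S^{-1/2}$ for $i\in S$. Then $0\preceq M_i\prec I$. Comparing $S$ with $S\setminus\{i\}$ gives
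$$1-\operatorname{tr}M_i\le\det(I-M_i)\le e^{-\lambda}\le1-\lambda/2.$$
Since $\sum_{i\in S}\operatorname{tr}M_i\le n$, we get $|S|\le2n/\lambda$. The maximum defining $\Psi_t$ may thus be restricted to such sets. As $\operatorname{tr}\Sigma_i\le B^2$, the AM-GM inequality gives $\Psi_t\le n\log(1+2B^2/\lambda^2)$.

*The potential is Lipschitz.* For such a set $S$ and a unit vector $e$, Cauchy–Schwarz gives
$$|\partial_e\psi_S|=2\Big|\sum_{i\in S}\mathbb E_{\pi_i}\langle V_S^{-1}a,\partial_ea\rangle\Big|\le2L\sqrt{|S|\operatorname{tr}\big[V_S^{-2}(V_S-\lambda I)\big]}\le2L\sqrt{\frac{|S|n}\lambda}\le\frac{3nL}\lambda.$$
Hence each $\Psi_t$ is $(3nL/\lambda)$-Lipschitz.

*Leverage raises the potential.* Let $b_t\in[0,1]$ be the $t$-th summand in the lemma, and let $S$ attain $\Psi_{t-1}(z_t)$. We use $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, together with $V_S\preceq V_{[t-1]}$. These give
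$$\Psi_t(z_t)-\Psi_{t-1}(z_t)\ge\psi_{S\cup\{t\}}(z_t)-\psi_S(z_t)\ge\log(1+b_t)-\lambda\ge b_t/2-\lambda.$$
Since $\Psi_0=0$, the left sides sum to at most $\Psi_k(z_k)+3nLP/\lambda$. ∎

**Lemma A.2** (Movement). *The accepted steps of TSOPP have total length $O(T/(w\delta))$. The proximal point $\hat x_t$ of $x_t$ for $\Phi_t^-$ satisfies $\|\hat x_t-x_t\|\le5\delta/4$.*

*Proof.* The second claim follows from the stopping rule. Let $E_t$ be the Moreau envelope of $\Phi_t^-$. Consider an accepted step from $x$ to $x^+$, of length $D>\delta$, and let $\hat x$ be the proximal point of $x$. Then $\|\hat x-x^+\|\le D/4$ and $\|\hat x-x\|\ge3D/4$. Consequently,
$$E_t(x^+)\le\Phi_t^-(\hat x)+\ell\|\hat x-x^+\|^2\le E_t(x)-\ell D^2/2\le E_t(x)-\ell\delta D/2.$$
Uniformly, $|F_t^-|\lesssim1$ and $|F_{t+1}^--F_t^-|\lesssim1/w$. The envelopes inherit both bounds. Telescoping shows that the total descent $\sum_t[E_t(x_{t-1})-E_t(x_t)]$ is $O(T/w)$. ∎

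### A.2 Local Regret: Proof of Theorem 1

Since $\delta^2\le1/w$, Lemma A.2 shows that $(\hat x_t)$ has path length
$$O\big(T/(w\delta)+T\delta\big)=O\big(T/\sqrt{w\lambda}\big).$$
Split time into at most $2T/w$ blocks of at most $w$ consecutive rounds. The matrix $H_t$ includes every earlier round in the block of $t$. Applying Lemma 6.1 to each block gives
$$\frac1T\sum_t\tau_t(\hat x_t)\lesssim\lambda+\frac{nL}{\lambda^{3/2}\sqrt w}+\frac nw\log(2+1/\lambda).\tag{3}$$
Because $\lambda\ge1/w$, Lemma A.1 gives
$$\mathfrak R_w(T)\lesssim\frac1w\Big(T\lambda+\sum_t\tau_t(\hat x_t)\Big).$$
This is always $O(T/w)$, which proves the theorem when $\lambda=1$. If $\lambda<1$, the middle term of (3) is at most $\lambda$, and $1/\lambda\le w/n$. Substitution proves the stated bound.

For $L=B$ and $n\le\sqrt w$, the logarithmic term is $O(n^{2/5}w^{-6/5})$. This gives the last assertion. ∎

### A.3 Oracle Queries: Proof of Theorem 2

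By Lemma A.2, there are $O(T/(w\delta^2))=O(T/\lambda)$ accepted steps. There are $T$ rejected steps.

We use the following result of Thekumparampil et al. (2019). Consider a smooth strongly-convex-concave problem with an unconstrained primal variable and a compact convex dual set. If the smoothness, strong convexity, dual diameter and initial primal distance are constants, duality gap $\varepsilon$ is reached with $O(\varepsilon^{-1/2}\operatorname{polylog}(1/\varepsilon))$ gradients and projections.

Our subproblems satisfy these conditions, because $\nabla_xF_t^-$ is bounded. By strong convexity, a gap of $\ell\delta^2/32$ gives distance at most $\delta/4$. Each execution of step 2 therefore costs $\tilde O(1/\delta)$. Finally, $\lambda\ge w^{-1/5}$ when $L=B$. ∎

## B Proof of the Lower Bound in Section 4

Throughout, $\phi(\zeta)=\zeta-\omega(\zeta)$. We take either $\omega(\zeta)=\zeta^2/2$ or $\omega(\zeta)=2\log\cosh(\zeta/2)$. The second choice gives the logistic link $\phi(\zeta)=2\log\frac2{1+e^{-\zeta}}$. In both cases,
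$$\omega\text{ is even},\qquad0\le\omega(\zeta)\le\zeta^2/2,\qquad|\omega'(\zeta)|\le|\zeta|.$$
A sum of at most three $\phi$-terms fits Definition 1, using the link $3\phi$ and padding with zero features.

### B.1 Supporting Lemmas

The first lemma turns a flip of the dual maximizer into a primal gradient. For $p\epsilon^2\le1/2$, $s\in\mathbb R^p$ and $v\in\mathbb B^p$, define
$$U(s,v)=\epsilon^2\sum_{l=1}^p\cos(s_l/\epsilon)+\phi\big(\epsilon^2\langle\sin(s/\epsilon),v\rangle\big).$$
The first term and the feature $\epsilon^2\sin(s/\epsilon)$ have values and first two derivatives bounded by $1$.

**Lemma B.1.** *Fix $l\in[p]$. Let $\alpha^+$ and $\alpha^-$ have opposite signs and magnitudes at least $20\epsilon^2$, and let $E^\pm:\mathbb B^p\to[0,4\epsilon^2]$. Suppose that $v^\pm$ maximizes $U(s^\pm,v)+\alpha^\pm v_l-E^\pm(v)$ over $\mathbb B^p$. Then at least one of*
$$\|\nabla_sU(s^+,v^+)\|,\qquad\|\nabla_sU(s^-,v^-)\|,\qquad\|s^+-s^-\|$$
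*exceeds $\epsilon/100$.*

*Proof.* Suppose not. We have
$$\partial_{s_i}U/\epsilon=-\sin(s_i/\epsilon)+\phi'\cos(s_i/\epsilon)\,v_i,$$
where $\phi'\in[1/2,3/2]$. Hence $\|\sin(s^\pm/\epsilon)\|\le2$, and $U(s^\pm,\cdot)$ varies by at most $6\epsilon^2$ on the ball.

Comparing $v^\pm$ with $\operatorname{sign}(\alpha^\pm)e_l$ gives $|\alpha^\pm|-\alpha^\pm v_l^\pm\le10\epsilon^2$. Thus $\operatorname{sign}(\alpha^\pm)v_l^\pm\ge1/2$. The angles $\beta^\pm=\arctan(\phi'v_l^\pm)$ therefore have opposite signs and magnitudes in $[0.24,1]$.

The $l$-th gradient coordinate gives $|\sin(s_l^\pm/\epsilon-\beta^\pm)|\le1/100$. Since $|\sin|$ is subadditive, $|\sin(\beta^+-\beta^-)|\le3/100$. This contradicts $|\beta^+-\beta^-|\in[0.48,2]$. ∎

The second lemma provides many bounded functions whose nearly stationary sets are disjoint. Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and let
$$\Gamma(z)=d^{-1/2}\big(e^{\mathrm i\sqrt d\,z_l}\big)_{l\in[d]},\qquad z\in\mathbb R^d.$$
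Then $\|\Gamma\|=1$ and $\|D^2\Gamma\|\le\sqrt d$. The Jacobian $J$ satisfies $J^\top J=I$ and $J^\top\Gamma=0$.

**Lemma B.2.** *Let $d\ge16\log w$ be odd. There are unit vectors $\gamma_1,\dots,\gamma_w\in\mathbb R^{2d}$ and smooth functions $\rho_1,\dots,\rho_w:\mathbb R^d\to[0,1]$ with the following properties, where $G_j=\langle\gamma_j,\Gamma\rangle$.*

1. *When the vectors are split into consecutive groups of $2d$, each group is orthonormal.*
2. *Each $G_j$ and its first two derivatives are bounded by $1$.*
3. *The $\rho_j$ have disjoint supports. Their first two derivatives are bounded by a universal integer $C_0\ge1$.*
4. *If $\|\nabla G_j(z)\|\le1/10$, then $\rho_j(z)=1$.*

*Proof.* Index the members of a group by $(b,e)\in\mathbb Z_d\times\{0,1\}$. Set $\gamma_j=d^{-1/2}(e^{\mathrm i\vartheta_{jl}})_l$, where
$$\vartheta_{jl}=\varphi_l+2\pi bl/d+e\pi/2.$$
The phases $\varphi_l$ are independent and uniform on $[0,2\pi)$, and are drawn afresh for each group. Fourier orthogonality gives property 1. Property 2 follows from $G_j(z)=\frac1d\sum_l\cos(\sqrt d\,z_l-\vartheta_{jl})$.

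For $j\ne j'$, consider $\frac1d\sum_l\sin^2(\vartheta_{jl}-\vartheta_{j'l})$. Within a group it equals $1/2$ or $1$, since $d$ is odd. Across groups, Hoeffding's inequality shows that it is below $1/4$ with probability at most $e^{-d/8}\le w^{-2}$. Fix phases for which it is at least $1/4$ for all pairs.

We have $\|\nabla G_j(z)\|^2=\frac1d\sum_l\sin^2(\sqrt d\,z_l-\vartheta_{jl})$. Subadditivity of $|\sin|$ then gives
$$\|\nabla G_j(z)\|+\|\nabla G_{j'}(z)\|\ge1/2\qquad\text{for all }z.$$
Let $\rho_j=\chi(\|\nabla G_j\|^2)$, where the smooth cutoff $\chi$ equals $1$ below $1/100$ and $0$ above $1/25$. The first two derivatives of $\|\nabla G_j\|^2$ are bounded by $2$. Properties 3 and 4 follow. ∎

### B.2 Epochs and Test Rounds

All our lower bounds share the following scheme. For a positive integer $N$, put
$$c=\frac1{10^5C_0},\qquad r=\frac cN,\qquad\epsilon^2=\frac{Nr^2}w=\frac{cr}w=\frac{c^2}{Nw}.\tag{4}$$

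Split time into *epochs* of $w$ rounds. In odd epochs, every loss equals a fixed base loss. In even epochs, each loss is the base loss plus at most one *added term*. During an even epoch, $F_t$ is therefore the base loss plus $1/w$ times the sum of the terms added so far in that epoch. There are at least $T/(4w)$ complete even epochs.

A *probing block with amplitude $A(x)$* has $2pN$ rounds. For each $l\in[p]$, it contains $N$ pairs of consecutive rounds. Each pair draws a fresh uniform sign $\sigma$, and adds first $\phi(\sigma A(x)v_l)$ and then $\phi(-\sigma A(x)v_l)$. The first round of a pair is a *test round*.

The linear parts of a completed pair cancel. At any time, the $\omega$-parts of one block subtract from $F_t$ an amount in
$$[0,\ NA(x)^2/w].\tag{5}$$

At a test round, condition on the past and on $x_t$. Let $F^\sigma$ be the window function obtained with sign $\sigma$. We will prove:

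> **(★)** For at least one sign, the envelope gradient at $x_t$ has norm greater than $\epsilon/100$.

Since $\sigma$ is independent of $x_t$, each test round then costs $\Omega(\epsilon^2)$ in expectation.

If (★) fails, then (1) gives points $(x^\sigma,y^\sigma)$, for $\sigma=\pm$, such that
$$y^\sigma\in\arg\max_yF^\sigma(x^\sigma,y),\qquad\|\nabla_xF^\sigma(x^\sigma,y^\sigma)\|\le\frac\epsilon{100},\qquad\|x^+-x^-\|\le\frac\epsilon{100}.\tag{6}$$
It therefore suffices to rule out (6).

### B.3 Proof of Theorem 3

**Parameters.** Let $p=\min\{\lfloor n/2\rfloor,\lfloor\sqrt w\rfloor\}$, and let $d$ be the largest odd integer at most $p/2$. For large $w$, we have $d\ge16\log w$. Use (4) with
$$N=\lceil(w/p^2)^{1/5}\rceil,\quad k=2pN,\quad\eta=\frac{Nk}w,\quad\theta=14\eta,\quad K=70C_0Nk,\quad b=\frac1{40}.$$
Since $w\le p^2N^5\le32w$, we have
$$\epsilon\le\eta,\qquad\frac\eta r\le\frac{64}{cp},\qquad\frac{\eta\sqrt d}{r^2}\le\frac{64}{c^2\sqrt p}.$$
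The integer $p$ tends to infinity with $w$, uniformly over the allowed $n$. We may therefore assume
$$\theta\le r/4,\qquad\eta\sqrt d\le r^2,\qquad2K+3Nk\le w.\tag{7}$$
If $n\ge8w^{1/7}$, then for large $w$ we also have $N\le2w^{1/7}\le2d$.

**Base loss.** Write
$$x=(z,u,\xi,s)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^N\times\mathbb R^p,\qquad y=(q,v)\in\mathcal Y=\mathbb B^{2d}\times\mathbb B^p.$$
Unused dual coordinates are fixed at zero. Let $\Lambda(\zeta)=\int_0^\zeta\theta\tanh(\theta^{-1}\sin\zeta')\,d\zeta'$. This function is periodic, with $|\Lambda|\le\pi\theta$, $|\Lambda'|\le\theta$ and $|\Lambda''|\le1$. The base loss is
$$\phi\big(\eta\langle\Gamma(u/r),q\rangle\big)+\sum_{j=1}^N\Lambda\big(\xi_j-r\rho_j(u/r)\big)+U(s,v).\tag{8}$$

**Added terms.** An even epoch contains $\lfloor w/(2K+3Nk)\rfloor$ stages. Leftover rounds add nothing. Stage $i$ proceeds as follows.

1. Add $G_i(z)$ for $K$ rounds.
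2. For $j=1,\dots,N$:
   - add $\phi(b\rho_i(z)\langle\gamma_j,q\rangle)$ for $k$ rounds;
   - run a probing block, of $k$ rounds, with amplitude $\rho_i(z)\sin\xi_j$;
   - add $\phi(-b\rho_i(z)\langle\gamma_j,q\rangle)$ for $k$ rounds.
3. Add $-G_i(z)$ for $K$ rounds.

A stage has $(140C_0+3)Nk$ rounds, of which $Nk/2$ are test rounds. Hence there are $\Omega(T)$ test rounds.

**Regularity.** By (7), the feature $\eta\Gamma(u/r)$ and its first two derivatives are bounded by $1$. Because the $\rho_j$ have disjoint supports, the sum in (8) has value at most $\pi N\theta\le1$, gradient at most $(\sqrt N+C_0)\theta$, and Hessian at most $(1+C_0)^2+C_0\theta/r$. The remaining primal terms and features have universal bounds, by Section B.1. All arguments of $\phi$ lie in $[-1,1]$. Thus every loss is single-layer for a universal $B$.

Now fix a test round in stage $i$, block $j$ and coordinate $l$, and suppose that (6) holds. Steps 1–3 apply to each sign, so we drop the superscript. In particular, $\|\nabla_xF\|\le\eta$.

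**Step 1: $z$ selects the current stage.** Each term added in item 2 has $z$-gradient at most $2C_0$ and $\xi$-gradient at most $2$. At a given $z$, the terms of at most one stage have nonzero gradient, and there are at most $3Nk$ of them. They contribute at most $6C_0\eta$ to $\|\nabla_zF\|$ and at most $6\eta$ to $\|\nabla_\xi F\|$.

The only other term of $F$ that depends on $z$ is $(K/w)G_i(z)$. Therefore $70C_0\eta\|\nabla G_i(z)\|\le7C_0\eta$. By Lemma B.2, $\rho_i(z)=1$, and all terms added in item 2 of earlier stages vanish.

**Step 2: $u$ selects the current block.** The part of $F$ that depends on $q$ is
$$\phi\big(\eta\langle\Gamma(u/r),q\rangle\big)+\frac{bk}w\langle\gamma_j,q\rangle-W(q),$$
where
$$W(q)=\frac kw\Big[2\sum_{j'<j}\omega(b\langle\gamma_{j'},q\rangle)+\omega(b\langle\gamma_j,q\rangle)\Big].$$
We claim that
$$\nabla W(q)=\nu_0q+e,\qquad0\le\nu_0\le\eta,\qquad\|e\|\le2b^2k/w.\tag{9}$$
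Let $e$ be the contribution of the indices in the same orthonormal group as $j$. Its bound follows from Bessel's inequality and $|\omega'(\zeta)|\le|\zeta|$. For the quadratic link, each earlier group is a basis and contributes exactly $(2b^2k/w)q$. For the logistic link, $N\le2d$, so there is no earlier group. This proves (9).

Since $q$ maximizes over the unit ball, its optimality condition reads
$$\eta\phi'\,\Gamma(u/r)+\frac{bk}w\gamma_j-e=\nu q.$$
Here $\phi'\in[1/2,3/2]$ and $\nu\ge\nu_0$, with $\nu=\nu_0$ unless $\|q\|=1$. If $\|q\|=1$, taking norms gives $\nu\le2\eta$. So $0\le\nu\le2\eta$ in both cases.

Apply $J^\top$, where $J=D\Gamma(u/r)$. Since $J^\top\Gamma=0$ and $J^\top\gamma_j=\nabla G_j$,
$$2\eta\|J^\top q\|\ge\frac{bk}w\big(\|\nabla G_j(u/r)\|-2b\big).$$
Suppose that $\|\nabla G_j(u/r)\|>1/10$. Then the $u$-gradient of the first term of (8) has norm
$$\frac{\eta\phi'}r\|J^\top q\|\ge\frac k{3200\,wr}=\frac\eta{3200\,c}>31C_0\eta.$$
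The only other term that depends on $u$ is the sum in (8), whose $u$-gradient is at most $C_0\theta=14C_0\eta$. This contradicts $\|\nabla_uF\|\le\eta$. Hence $\rho_j(u/r)=1$, and $\rho_{j'}(u/r)=0$ for $j'\ne j$.

**Step 3: earlier probing features are small.** By Steps 1 and 2, the vector $\Lambda'(\xi-re_j)$, taken coordinatewise, has norm at most $7\eta=\theta/2$. Since $\operatorname{artanh}\zeta\le2\zeta$ on $[0,1/2]$, we obtain
$$\|\sin(\xi-re_j)\|\le\theta\le r/4.$$
Subadditivity of $|\sin|$ now gives
$$|\sin\xi_j|\ge r/2,\qquad\|\sin\xi\|\le2r.\tag{10}$$

**Step 4: the new sign flips the maximizer.** The part of $F^\sigma$ that depends on $(s,v)$ is
$$U(s,v)+\alpha^\sigma v_l-E^\sigma(v),\qquad\alpha^\sigma=\frac{\sigma\sin\xi_j^\sigma}w.$$
By (4), (5) and (10),
$$0\le E^\sigma\le\frac Nw\|\sin\xi^\sigma\|^2\le4\epsilon^2,\qquad|\alpha^\sigma|\ge\frac r{2w}=\frac{\epsilon^2}{2c}\ge20\epsilon^2.$$
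Moreover, $|\xi_j^+-\xi_j^-|\le\epsilon/100<r$. By (10), $\sin\xi_j^+$ and $\sin\xi_j^-$ have the same sign, so $\alpha^+$ and $\alpha^-$ have opposite signs. Lemma B.1 now contradicts (6).

Thus (★) holds in every test round, and
$$\mathbb E\,\mathfrak R_w(T)=\Omega\Big(\frac T{Nw}\Big)=\Omega\big(Tp^{2/5}w^{-6/5}\big)=\Omega\big(T\min\{n^{2/5}w^{-6/5},w^{-1}\}\big).\qquad∎$$

## C Proofs for Section 5

### C.1 Fixed Features: Proof of Theorem 4

The upper bound is Theorem 1 with $L=0$.

For the lower bound, use Section B.2 with $p=\min\{n,\lfloor w/2\rfloor\}$, $N=\lfloor w/(2p)\rfloor$, $\mathcal Y=\mathbb B^p$, and base loss $f_\circ=U$. Each even epoch contains one probing block with constant amplitude $r$. It has $pN\ge w/4$ test rounds.

At a test round, $F^\sigma=U+(\sigma r/w)v_l-E(v)$, where $0\le E\le\epsilon^2$ by (5). Since $r/w=\epsilon^2/c$, Lemma B.1 rules out (6). The expected regret is $\Omega(T/(Nw))=\Omega(Tn/w^2)$. ∎

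### C.2 Scalar Dual Variable: Proof of Theorem 5

**Lower bound.** Use Section B.2 with $p=1$, $N=\lceil w^{1/3}\rceil$, $x=(z,s)$, and base loss $U$. Take any odd $d\ge16\log w$, and let $K=70C_0N$. Fill each even epoch with stages. Stage $i$ adds $G_i(z)$ for $K$ rounds, runs one probing block with amplitude $r\rho_i(z)$, and adds $-G_i(z)$ for $K$ rounds. There are $\Omega(T)$ test rounds.

Suppose that (6) holds at a test round in stage $i$. The probing terms contribute at most $4C_0N/w$ to $\|\nabla_zF\|$, and $\epsilon\le N/w$. As in Step 1 above, $\rho_i(z^\sigma)=1$ for both signs. Lemma B.1 then applies with $\alpha^\sigma=\sigma r/w$ and $0\le E^\sigma\le\epsilon^2$, and gives a contradiction. The expected regret is $\Omega(T/(Nw))=\Omega(T/w^{4/3})$.

**Upper bound.** Let $K=\lceil(w\log w)^{1/3}\rceil$, $\beta=K/w$ and $\lambda=1/K$. Note that $K\le w$ and $K\beta^2\lesssim\lambda$. Split time into phases of $K$ rounds. For a phase starting at $t_0$, define
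$$F^c=f_\circ+\frac1w\sum_{i=t_0+K-w}^{t_0-1}h_i,\qquad\Phi^c=\max_yF^c.$$
For each $t$ in the phase, $F_t^-=F^c+\frac1w\sum_{i\in I_t}h_i$. The set $I_t$ has $K-1$ elements and contains $t_0,\dots,t-1$.

At the start of the phase, choose a minimizer $\bar x$ of $\Phi^c(x)+\beta\|x\|$. Then $\Phi^c(x)\ge\Phi^c(\bar x)-\beta\|x-\bar x\|$ for all $x$. In round $t$, play
$$x_t\in\arg\min_x\big\{\Phi_t^-(x)+C_1\beta\|x-\bar x\|\big\},$$
where $C_1$ is chosen below. Both minimizers exist, since the max functions are bounded and continuous. The proximal point $\hat x_t$ of $x_t$ for $\Phi_t^-$ satisfies
$$\ell\|\hat x_t-x_t\|^2\le\Phi_t^-(x_t)-\Phi_t^-(\hat x_t)\le C_1\beta\|\hat x_t-x_t\|.$$
Hence $\|\hat x_t-x_t\|\le C_1\beta$.

Since $n=1$, each $\alpha_i(x)=\sqrt{\Sigma_i(x)}$ is a $B$-Lipschitz scalar function. Put $A_t^2=\sum_{i\in I_t}\alpha_i(\bar x)^2$. For a fixed $y_0\in\mathcal Y$ and a constant $C_2=C_2(B)$,
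$$|h_i(x,y)-h_i(\bar x,y_0)|\le C_2\big(\alpha_i(\bar x)+\|x-\bar x\|\big).$$
Therefore $\Phi_t^-(x)-\Phi^c(x)$ is within $\frac{C_2}w(\sqrt KA_t+K\|x-\bar x\|)$ of a quantity independent of $x$.

Let $D=\|x_t-\bar x\|$. Comparing $x_t$ with $\bar x$ gives
$$C_1\beta D\le\Phi_t^-(\bar x)-\Phi_t^-(x_t)\le(1+C_2)\beta D+2C_2\sqrt KA_t/w.$$
With $C_1=1+C_2+4BC_2$, this yields $D\le A_t/(2B\sqrt K)$. The triangle inequality then gives
$$\sqrt{H_t(\hat x_t)}\ge A_t-B\sqrt K(D+C_1\beta)\ge A_t/2-O(\sqrt\lambda).$$
Thus $\lambda+A_t^2\lesssim\lambda+H_t(\hat x_t)$. Also $\Sigma_t(\hat x_t)\lesssim\alpha_t(\bar x)^2+A_t^2/K+\beta^2$. Together these imply
$$\tau_t(\hat x_t)\lesssim\frac1K+\min\Big\{1,\ \frac{\alpha_t(\bar x)^2}{\lambda+\sum_{i=t_0}^{t-1}\alpha_i(\bar x)^2}\Big\}.$$
By Lemma 6.1 with the constant path $\bar x$, the right side sums to $O(\log w)$ over the phase. Lemma A.1 now gives
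$$\mathfrak R_w(T)\lesssim T\Big(\frac{K^2}{w^2}+\frac{\log w}{Kw}\Big)\lesssim\frac{T(\log w)^{2/3}}{w^{4/3}}.\qquad∎$$
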